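# Figure/Ground Separation with Asymmetric Affinities: Recovery at the Square-Root Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic grouping extracts a figure from a noisy ground by running the replicator dynamics on a possibly asymmetric affinity matrix. We ask how large the figure must be for the dynamics to find it. We assume that the off-diagonal affinities are independent and bounded, that the noise has variance $\sigma^2$, and that a figure of $k\le\sqrt n\log n$ of the $n$ elements has mean affinity $\mu$ above the background. We prove that the trajectory from the barycenter separates the figure from the ground, with high probability, once $\mu k\ge(1+\varepsilon)\sigma\sqrt{n/2}$. The constant comes from an exact solution of the large-$n$ evolution in terms of Liouville's equation. It cannot be lowered if the run is stopped when the population first concentrates on a fixed fraction of the elements. For binary affinities in which the figure is a doubly-linked clique, the same condition gives convergence to its evolutionarily stable strategy. As a consequence, after a random breaking of symmetry, the replicator dynamics finds a planted clique of size $1.1\sqrt n$ in $G(n,1/2)$.

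## 1. Introduction

Pairwise grouping looks for a set of mutually compatible elements among many irrelevant ones. When the affinities are symmetric, a well-established method is to increase the average affinity of a population by means of the replicator dynamics [3, 17, 18]. Torsello, Rota Bulò and Pelillo [20] removed the symmetry assumption. They defined a group as an evolutionarily stable strategy (ESS) of a two-player game, and showed that for binary affinities the groups are the saturated doubly-linked cliques of a digraph. Their motivating example is a cohesive figure in unstructured noise, where they expect selection to eliminate the ground. They support this expectation with experiments against, among others, the eigenvector method of Williams and Thornber [23].

Stability, however, is a local property. It does not say whether a small figure attracts a trajectory that starts far from it, and without symmetry the average affinity need not even increase. This leaves a natural question: how much ground can surround a figure before selection fails to find it? We know of no earlier recovery guarantee for the method in asymmetric noise.

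The closest results concern a clique planted in the undirected random graph $G(n,1/2)$. Degrees reveal it above a multiple of $\sqrt{n\log n}$ [14], eigenvectors at order $\sqrt n$ [1], and message passing down to $\sqrt{n/e}$ [7]. Smaller constants can be obtained with more running time [1, 15]. General-purpose dynamics have proven harder to analyze. The Metropolis process on cliques fails even at size $n^{0.99}$ [5]. Gheissari, Jagannath and Xu [11] showed that a discrete gradient descent succeeds with probability $1-\varepsilon$ at size $C(\varepsilon)\sqrt n$, for an unspecified constant.

Replicator equations with random payoffs have been studied in physics by non-rigorous mean-field methods [10, 16], and the Gaussian self-consistency rule of Section 3.2 comes from that work. Rigorous limits of this kind are known for asymmetric systems of confined spins [2, 6]. In our setting the rescaled weights are unbounded and the limit blows up in finite time.

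In this paper we show that the grouping process is a race, and we compute both finishing times. Let $\kappa=\mu k/(\sigma\sqrt n)$, start at the barycenter, and measure time in units of $\sqrt n/\sigma$. For independent bounded affinities, the figure needs time $1/\kappa$ to take over. The ground, driven by its own noise, concentrates on a vanishing fraction of its elements as the time approaches $\sqrt2$. We prove recovery when $\kappa\ge(1+\varepsilon)/\sqrt2$ and $k\le\sqrt n\log n$, together with a matching lower bound for runs that stop when the population concentrates.

For comparison, a rank-one signal added to a matrix of independent identically distributed entries creates an outlying eigenvalue only when $\kappa>1$ [19]. Our constant coincides with the eigenvalue threshold of the symmetrized matrix [9]. Thus the result is a guarantee for the grouping dynamics itself, and does not improve on algorithms designed specifically for planted cliques. A different benefit of asymmetric noise, for eigenvalue estimation, was found in [4].

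## 2. Figure and ground as a random game

Let $O=\{1,\dots,n\}$ be divided into a *figure* $S$ of size $k$ and a *ground* $G$. The payoff matrix $B=(b_{ij})$ has entries in $[0,1]$, a constant diagonal $\alpha$, and independent off-diagonal entries. Those with $i,j\in S$ have a common law with mean $p+\mu$, where $\mu>0$. All the others have a common law with mean $p$ and variance $\sigma^2>0$. Both laws are fixed as $n\to\infty$. Throughout, we assume that

$$\kappa=\frac{\mu k}{\sigma\sqrt n}\ \text{ is bounded away from }0,\qquad k\le\sqrt n\log n .$$

Larger figures are already revealed by the row sums of $B$.

The grouping algorithm of [20] runs the replicator equations

$$\dot x_i=x_i\big((B\mathbf x)_i-\mathbf x^{T}B\mathbf x\big)\tag{1}$$

on the standard simplex $\Delta$. We take $\mathbf x(0)$ proportional to $(\pi_1,\dots,\pi_n)$, where the $\pi_i$ are independent copies of a positive variable $\pi$, independent of $B$. We assume $\mathbb E\pi=1$, $\mathbb Ee^{c\pi}<\infty$ for some $c>0$, and $\mathbb P(\pi\le z)=O(z)$, and we put $\nu=\mathbb E\pi^2$. The barycenter corresponds to $\pi\equiv1$ and $\nu=1$. A uniformly random point of $\Delta$ corresponds to exponential $\pi$ and $\nu=2$.

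For $T\subseteq O$, write $x(T)=\sum_{i\in T}x_i$, and let $\mathbf x_T$ be $\mathbf x$ with its coordinates outside $T$ set to zero. The *effective size* of the ground is

$$N(t)=x(G)^2/\|\mathbf x_G\|_2^2 .$$

The letters $c,C$ denote positive constants independent of $n$. "With high probability" means with probability tending to one, and limits of random quantities are in probability.

It is convenient to remove the normalization from (1). Let $W_{ij}=(b_{ij}-\mathbb Eb_{ij})/(\sigma\sqrt n)$. Then

$$M:=\frac{B-p\mathbf 1\mathbf 1^T}{\sigma\sqrt n}=W+\frac\kappa k\mathbf 1_S\mathbf 1_S^T+E,$$

where $E$ is diagonal with entries $O(n^{-1/2})$. With high probability,

$$\|W\|\le C,\qquad \|W_{SS}\|\le C\sqrt{k/n},\qquad \max_i\pi_i\le C\log n,\qquad \min_{i\in S}\pi_i\ge 1/n.\tag{2}$$

The first two are the standard operator norm bounds for independent bounded centered entries [21, Theorem 4.4.5].

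From here on, a prime denotes differentiation in a new time $s$. Let $u_i'=u_i(M\mathbf u)_i$ with $u_i(0)=\pi_i$. By the usual change of time [13], $\mathbf x=\mathbf u/\sum_iu_i$ is the solution of (1) at time

$$t(s)=\frac1{\sigma\sqrt n}\int_0^s\sum_iu_i .\tag{3}$$

Finally, we factor out the growth shared by the figure. Let $U=\exp\big(\frac\kappa k\int_0^s\sum_{i\in S}u_i\big)$, and write $u_i=y_i$ on $G$ and $u_i=Uy_i$ on $S$. Then

$$y_i'=y_if_i,\qquad f_i=\xi_i+U\zeta_i+E_{ii}u_i,\qquad U'=\kappa\phi U^2,\tag{4}$$

where

$$\boldsymbol\xi=W\mathbf y_G,\qquad \boldsymbol\zeta=W\mathbf y_S,\qquad \phi=\frac1k\sum_{i\in S}y_i .$$

In particular, $\psi=1/U$ satisfies $\psi'=-\kappa\phi$ and $\psi(0)=1$.

## 3. Characterization of the early evolution

In this section we describe the population before either the figure or the ground has concentrated.

**Theorem 1** *Suppose $\kappa\to\kappa_0\in(0,\infty)$, and let $\theta_0<\min\{1/\kappa_0,\sqrt{2/\nu}\}$. Uniformly for $\theta\in[0,\theta_0]$, at time $t=\theta\sqrt n/\sigma$ we have*

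$$\frac nk\,x(S)\to\frac1{1-\kappa_0\theta},\qquad \frac{N(t)}n\to\frac1\nu\Big(1-\frac{\nu\theta^2}2\Big)^2 .$$

*Further, the empirical law of $(nx_i)_{i\in G}$ converges to that of $\pi e^{\sqrt VZ-V/2}$, where $Z$ is an independent standard normal variable and $V=-2\log(1-\nu\theta^2/2)$.*

The main difficulty is that the largest $y_i$ is of size $e^{c\sqrt{\log n}}$, so a Gronwall estimate loses more than any power of $n$. We work instead with Taylor series in complex time. Write $g^{(b)}$ for the coefficient of $s^b$ in a series $g$. Let $\langle\cdot\rangle$ denote the average over $G$ plus the average over $S$, and put

$$c_b=\big\langle (y_i^{(b)})^2\big\rangle^{1/2}.$$

### 3.1. Dependence on a single row

The vector $\mathbf y^{(b)}$ depends on row $i$ of $W$, but only through $b$ numbers. We show that this is too little dependence to align it with that row. The argument combines the sign-pattern counting of learning theory [12] with the principle that a short transcript limits overfitting [8].

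**Lemma 1** *Let $\mathbf w\in\mathbb R^n$ have independent centered entries bounded by a constant. Let $P:\mathbb R^d\to\mathbb R^n$ be a fixed polynomial map of degree at most $d$, where $d\ge2$. For $\lambda\ge1$, with probability at least $1-4e^{-\lambda^2}$,*

$$|\mathbf w\cdot P(\mathbf z)|\le C\big(\sqrt{d\log d}+\lambda\big)\|P(\mathbf z)\|_2\quad\text{for all }\mathbf z\in\mathbb R^d .$$

*Proof.* Let $\mathcal T$ be the set of unit vectors $P(\mathbf z)/\|P(\mathbf z)\|_2$. Suppose it contains $L$ points at mutual distance at least $\delta$, where $0<\delta\le1$. A random hyperplane through the origin separates a given pair with probability at least $\delta/4$. Hence there are $m=d+\lceil 8\delta^{-1}\log L\rceil$ hyperplanes that avoid all the points and separate every pair.

Warren's theorem [22] states that $m\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4eDm/d)^d$ sign vectors in $\{-,+\}^m$. Therefore $L\le(4em)^d$. Writing $L=e^{d\ell}$, we get $e^\ell\le C(d/\delta)(1+\ell)$, and so $\log L\le Cd\log(d/\delta)$.

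The entropy integral of $\mathcal T$ is thus $O(\sqrt{d\log d})$. The process $\mathbf v\mapsto\mathbf w\cdot\mathbf v$ has subgaussian increments. By Dudley's inequality [21, Theorem 8.1.6], its oscillation on $\mathcal T$ is at most $C(\sqrt{d\log d}+\lambda)$ with probability at least $1-2e^{-\lambda^2}$. Hoeffding's inequality at one point of $\mathcal T$ completes the proof. □

**Lemma 2** *Let $\omega_b^2=\min\{(b+2)\log(b+2),\,n\}$. There are random variables $K_i\ge1$, with $\mathbb P(K_i>\lambda)\le Ce^{-c\lambda^2}$, such that for all $i$ and all $b\ge0$,*

$$|\xi_i^{(b)}|\le K_i\omega_bc_b,\qquad |\zeta_i^{(b)}|\le\sqrt{k/n}\;K_i\omega_bc_b .\tag{5}$$

*Proof.* Condition on the initial weights and on all rows of $W$ except row $i$. In the equation for $u_i$, replace $(W\mathbf u)_i$ by a formal series $z_0+z_1s+\cdots$. The resulting system does not involve row $i$. By the recursion

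$$(b+1)u_j^{(b+1)}=\sum_{a\le b}u_j^{(b-a)}(M\mathbf u^{(a)})_j ,\tag{6}$$

the vector $\mathbf u^{(b)}$ is a polynomial of degree at most $b$ in $z_0,\dots,z_{b-1}$. The same follows for the coefficients of $U$, $1/U$ and $\mathbf y$. The true coefficients are values of these polynomials.

Apply Lemma 1 to $\mathbf y_G^{(b)}$ and $\mathbf y_S^{(b)}$, with $\mathbf w$ equal to $\sqrt n$ times row $i$, with $d=b+2$, and with $\lambda\sqrt{\log(b+2)}$ in place of $\lambda$. For $\lambda\ge2$, the failure probabilities sum to at most $8\sum_b(b+2)^{-\lambda^2}\le Ce^{-c\lambda^2}$. The bounds with $\omega_b=\sqrt n$ follow from Cauchy–Schwarz, provided $K_i\ge1/\sigma$. □

In particular, $\max_iK_i\le C\sqrt{\log n}$ with high probability. Note the role of the asymmetry. In a symmetric matrix, row $i$ is also column $i$, and it enters the equation of every other element.

### 3.2. Coefficients of fixed order

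Define a centered Gaussian sequence $X_0,X_1,\dots$, independent of $\pi$, and formal series $H$ and $Y$, by

$$H(s)=\sum_b\frac{X_bs^{b+1}}{b+1},\qquad Y(s)=\sum_bY_bs^b=\pi e^{H(s)},\qquad \mathbb EX_aX_b=\mathbb EY_aY_b .\tag{7}$$

Since $Y_b$ is a polynomial in $\pi,X_0,\dots,X_{b-1}$, this determines the law recursively.

**Lemma 3** *For every fixed $b$, the empirical laws of $(y_i^{(0)},\dots,y_i^{(b)})$ over $G$ and over $S$ converge, with all moments, to the law of $(Y_0,\dots,Y_b)$.*

*Proof.* Let $\mathcal A_b$ be the assertion that both empirical laws of $(\pi_i,\xi_i^{(0)},\dots,\xi_i^{(b-1)})$ converge, with all moments, to the law of $(\pi,X_0,\dots,X_{b-1})$. The assertion $\mathcal A_0$ is the law of large numbers. Assume $\mathcal A_b$. Below, $\ell_n$ denotes a power of $\log n$ that may change from line to line.

We first deduce the lemma for each $a\le b$, by induction on $a$. Suppose $c_0,\dots,c_{a-1}$ are bounded in probability. By (5), the coefficients of order less than $a$ of $\xi_i$ and $\zeta_i$ are at most $\ell_n$ and $n^{-1/4}\ell_n$ respectively. By (4), the coefficients of $y_i$ and $U$ up to order $a$ are then at most $\ell_n$, and

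$$y_i^{(a)}=Y_a\big(\pi_i,\xi_i^{(0)},\dots,\xi_i^{(a-1)}\big)+O(n^{-1/4}\ell_n)$$

uniformly in $i$. Now $\mathcal A_b$ gives the lemma at order $a$, and in particular $c_a$ is bounded in probability.

It remains to prove $\mathcal A_{b+1}$. Fix $i\ne j$. Let $\tilde M$ and $\tilde{\mathbf u}$ be the matrix and the solution obtained by setting rows $i$ and $j$ of $W$ to zero. For $a<b$,

$$M\mathbf u^{(a)}-\tilde M\tilde{\mathbf u}^{(a)}=(M-\tilde M)\mathbf u^{(a)}+\tilde M(\mathbf u^{(a)}-\tilde{\mathbf u}^{(a)}).$$

The first term has at most two nonzero entries, each at most $\ell_n$. Also $\|\tilde M\|$ and the entries of $\mathbf u^{(a)}$ and $M\mathbf u^{(a)}$ are at most $\ell_n$. Induction in (6) therefore gives

$$\|\mathbf u^{(a)}-\tilde{\mathbf u}^{(a)}\|_2\le\ell_n\qquad(a\le b).$$

As in Lemma 2, this difference is a value of a polynomial map in $2b$ variables whose coefficients do not involve rows $i$ and $j$. Lemma 1 yields

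$$\xi_i^{(a)}=(W\tilde{\mathbf u}_G^{(a)})_i+O(n^{-1/2}\ell_n),$$

and likewise for $j$.

Condition on the initial weights and the other rows. The vectors $\tilde{\mathbf u}^{(a)}_G$ are now fixed. With high probability their entries are at most $\ell_n$, and their inner products divided by $n$ converge to the numbers $\mathbb EY_aY_{\tilde a}$. By Lindeberg's theorem, $(\pi_i,\xi_i^{(0)},\dots,\xi_i^{(b)})$ and the corresponding vector for $j$ converge jointly to two independent copies of $(\pi,X_0,\dots,X_b)$.

The model is exchangeable within $G$ and within $S$. Hence the empirical average of any bounded continuous function has the correct limiting mean and vanishing variance. The bound (5) and the tails of $K_i$ and $\pi_i$ extend this convergence to all moments. □

The recursion (7) can be solved in closed form. Let $\Gamma(s,\tilde s)=\mathbb EH(s)H(\tilde s)$, and define $\tau$ by $\tau(0)=0$ and $\tau'(s)=\mathbb EY(s)=e^{\Gamma(s,s)/2}$. As formal series,

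$$\partial_s\partial_{\tilde s}\Gamma=\mathbb EY(s)Y(\tilde s)=\nu\,\tau'(s)\tau'(\tilde s)\,e^{\Gamma(s,\tilde s)} .$$

In the variables $\tau=\tau(s)$ and $\tilde\tau=\tau(\tilde s)$, this is Liouville's equation $\partial_\tau\partial_{\tilde\tau}\Gamma=\nu e^\Gamma$, with $\Gamma=0$ on both axes. These conditions determine the coefficients uniquely, and substitution verifies the solution:

$$\Gamma=-2\log\Big(1-\frac{\nu\tau\tilde\tau}2\Big),\qquad \tau'=\frac1{1-\nu\tau^2/2},\qquad s=\tau-\frac{\nu\tau^3}6 .\tag{8}$$

Put $\tau_*=\sqrt{2/\nu}$ and $s_*=2\tau_*/3$, and note that $s_*<1$. By Lagrange inversion, $\tau(s)$ has nonnegative coefficients and radius of convergence $s_*$. For $|s|<s_*$ we have $|\tau(s)|\le\tau(|s|)<\tau_*$, and hence $\operatorname{Re}\tau'(s)>1/2$.

The double series $\mathbb EY(s)Y(\tilde s)$ also has nonnegative coefficients, and it converges for $|s|,|\tilde s|<s_*$. Consequently, $R^{2b}\,\mathbb EY_b^2$ decays geometrically for each $R<s_*$. The series in (7) thus converge almost surely and in $L^2$ when $|s|<s_*$.

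### 3.3. Continuation in complex time

We now control all the coefficients at once, using the quantity

$$Q(\rho)^2=\sum_b(b+1)^2c_b^2\rho^{2b}.$$

**Proposition 1** *Fix $0<R<s_*$. With high probability there is $r\in(0,R]$ such that $(\mathbf y,U)$ is holomorphic near the disc $|s|\le r$, and either $r=R$ or $\max_{|s|\le r}|U|=n^{2/5}$. Moreover, $Q(r)$ is bounded in probability, and the following hold uniformly on the disc.*

1. *For all $i$, $\ |\log(y_i/\pi_i)|\le C\sqrt{\log n}$, $\ |\xi_i|\le\log^2n$, and $|\zeta_i|\le\sqrt{k/n}\,\log^2n$.*
2. *Both $\phi$ and the average of $y_i$ over $G$ equal $\tau'+o(1)$. The average of $y_i^2$ over $G$ equals $\nu(\tau')^4+o(1)$.*

*Proof.* Let $r$ be the supremum of the radii $\rho\le R$ for which the solution is holomorphic near $|s|\le\rho$ and satisfies $|U|\le n^{2/5}$ on that disc. Fix a large constant $Q_0$. Suppose that on a disc of radius $\rho<r$ we have

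$$Q(\rho)\le Q_0,\qquad \operatorname{Re}\phi\ge1/4,\qquad \max_i|y_i|\le n^{1/20}.\tag{9}$$

We will show that all three inequalities are then strict. This will hold on an event that does not depend on $\rho$ and has probability at least $1-C/Q_0^2-o(1)$. Write $\|g\|_\rho^2=\sum_b|g^{(b)}|^2\rho^{2b}$ for the mean square of $g$ on the circle $|s|=\rho$.

*The noise terms.* By (5) and Cauchy–Schwarz, on the disc,

$$|\xi_i|\le K_iQ_0\Big(\sum_b\frac{\omega_b^2}{(b+1)^2}\Big)^{1/2}\le CK_iQ_0\log n\le\log^2n .$$

The same calculation bounds $\zeta_i$, with the extra factor $\sqrt{k/n}$.

The mean square admits a better bound. Let $\Lambda=2\sum_b(b+2)\log(b+2)R^{2b}\,\mathbb EY_b^2$, which is finite. Choose $m$ so that $Q_0^2(b+2)\log(b+2)\le(b+1)^2$ for all $b\ge m$. Using Lemma 3 for $b<m$ and (9) for $b\ge m$, we obtain

$$\|\xi_i\|_\rho^2\le K_i^2\sum_b\omega_b^2c_b^2\rho^{2b}\le(\Lambda+2)K_i^2 .\tag{10}$$

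The constant here does not depend on $Q_0$.

*The influence of the figure.* Since $\psi'=-\kappa\phi$ and the disc is convex, (9) gives

$$|\psi(s)-\psi(\tilde s)|\ge\kappa|s-\tilde s|/4 .\tag{11}$$

Also $|\phi|\le\sum_bc_b\rho^b\le2Q_0$. If $\kappa\rho\le1/(4Q_0)$, it follows that $|U|\le2$. Otherwise, observe that by (11) the set where $|U|>\lambda$ has diameter at most $8/(\kappa\lambda)$. It therefore occupies a fraction at most $CQ_0/\lambda$ of the circle. Integrating against $2\lambda\,d\lambda$ up to $n^{2/5}$, we have in both cases $\|U\|_\rho^2\le CQ_0n^{2/5}$. Hence

$$\|U\zeta_i\|_\rho\le n^{1/5-1/4+o(1)}=o(1),\qquad |E_{ii}u_i|\le Cn^{-1/2+2/5+1/20}=o(1).$$

*Improving (9).* Together with (10), these bounds give $\|f_i\|_\rho\le C_1K_i$, with $C_1$ independent of $Q_0$. Since $\rho<1$,

$$|\log(y_i/\pi_i)|\le\sum_b\frac{|f_i^{(b)}|\rho^{b+1}}{b+1}\le2C_1K_i .$$

Thus $\max_i|y_i|\le n^{o(1)}$, which improves the third inequality. Next,

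$$Q(\rho)^2=\big\langle\|(sy_i)'\|_\rho^2\big\rangle=\big\langle\|y_i(1+sf_i)\|_\rho^2\big\rangle\le\big\langle\pi_i^2e^{4C_1K_i}(1+C_1K_i)^2\big\rangle .$$

The last expression has expectation bounded independently of $n$ and $Q_0$. By Markov's inequality it is at most $Q_0^2/4$, except with probability $C/Q_0^2$. This improves the first inequality.

Finally, for every $m\ge1$,

$$\Big\langle\Big|\sum_{b\ge m}y_i^{(b)}s^b\Big|^2\Big\rangle^{1/2}\le\sum_{b\ge m}c_b\rho^b\le Q_0m^{-1/2}.\tag{12}$$

Apply Lemma 3 to the truncated series, and then let $m\to\infty$. Since $\mathbb EY=\tau'$ and $\mathbb EY^2=\nu(\tau')^4$, this gives assertion 2 on the disc. In particular $\operatorname{Re}\phi\ge1/2-o(1)$, which improves the second inequality.

The inequalities (9) hold at $\rho=0$, so by continuity they hold for all $\rho<r$. Hence $(\mathbf y,U)$ is bounded on $|s|<r$. As the system (4) is polynomial, the solution extends to a larger disc. By the definition of $r$, either $r=R$ or $\max|U|=n^{2/5}$. Since $Q_0$ was arbitrary, the proposition follows. □

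*Proof of Theorem 1.* Choose $R$ with $\theta_0<\tau(R)<\min\{1/\kappa_0,\tau_*\}$. On the disc of Proposition 1, $\psi=1-\kappa_0\tau+o(1)$ is bounded away from zero. Therefore $r=R$.

For real $s\in[0,R]$ we have $\sum_iu_i=n(\tau'+o(1))$. By (3), $t(s)=(\tau(s)+o(1))\sqrt n/\sigma$, so $\theta=\tau(s)+o(1)$. The first limit follows from $x(S)=kU\phi/\sum_iu_i$. The second follows from assertion 2 and (8). By Lemma 3 and (12), the empirical law of $nx_i$ on $G$ converges to that of $Y(s)/\tau'(s)=\pi e^{H(s)-\Gamma(s,s)/2}$, which is the stated law. □

This result has two consequences. The figure grows exactly as it would without noise, and is due to take over at $\theta=1/\kappa$. The noise, on the other hand, sets a deadline, because the effective fraction of the ground tends to zero as $\theta$ approaches $\sqrt{2/\nu}$.

## 4. Evolving towards the figure

In this section we show that a figure which meets the deadline does take over. We begin with general affinities, and then identify the limit in the binary case.

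### 4.1. Continuous affinities

**Theorem 2** *In the model of Section 2, fix $\varepsilon>0$ and suppose $\kappa\ge(1+\varepsilon)\sqrt{\nu/2}$. With high probability there is a time $t^*=(1+o(1))\,n/(\mu k)$ at which*

$$x(G)\le n^{-1+o(1)}\min_{i\in S}x_i .$$

*Further, $N(t)/n\ge\nu^{-1}\big(1-\nu/(2\kappa^2)\big)^2-o(1)$ for all $t\le t^*$.*

In other words, at time $t^*$ each single element of the figure outweighs the entire ground.

*Proof.* Choose $R$ with $\tau(R)=\tau_*(1+\varepsilon/2)/(1+\varepsilon)$, so that $\kappa\tau(R)\ge1+\varepsilon/2$, and apply Proposition 1. On $[0,r]$ we have $\tau'\ge1$, and hence

$$0<\psi(s)=1-(1+o(1))\,\kappa\tau(s).\tag{13}$$

This excludes $r=R$. Therefore $|\psi(s_0)|=n^{-2/5}$ at some point $s_0$ of the disc.

We first pass from $s_0$ to a real time. The coefficients of $\psi$ are real, so (11) applied to $s_0$ and $\bar s_0$ gives $|\operatorname{Im}s_0|\le4n^{-2/5}/\kappa$. Put $s_1=\operatorname{Re}s_0$. Since $|\psi'|\le C\kappa$ on the disc,

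$$0<\psi(s_1)\le Cn^{-2/5}.$$

The function $\psi$ decreases along the real diameter, so $s_1>0$. By (13), $\tau(s_1)=(1+o(1))/\kappa$.

We now continue in real time. Let $d_i(s)=\log\big(y_i(s)/y_i(s_1)\big)$, and consider the interval after $s_1$ on which $\|\mathbf d\|_\infty\le1$ and $U\le n^3$. On it $\phi\ge1/6$. Hence its length is at most $Cn^{-2/5}$, and

$$\int U\,ds=\int\frac{d\log U}{\kappa\phi}\le C\log n .$$

Put $\mathbf e=\mathbf y(s)-\mathbf y(s_1)$, so that $|e_i|\le n^{o(1)}|d_i|$. By (4),

$$d_i'=\big[\xi_i(s_1)+U\zeta_i(s_1)+E_{ii}u_i\big]+(W\mathbf e_G)_i+U\,(W\mathbf e_S)_i .\tag{14}$$

By Proposition 1, the integral of the bracket is at most $n^{-1/4+o(1)}$ in absolute value for every $i$. Let $D$ and $D_S$ be the suprema of $\|\mathbf d\|_2$ and $\|\mathbf d_S\|_2$ on the interval. Integrating (14) and using (2), we get

$$D\le n^{o(1)}\big(n^{1/4}+n^{-2/5}D+D_S\big),\qquad D_S\le n^{o(1)}\big(1+n^{-2/5}D+n^{-1/4}D_S\big).$$

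It follows that $D\le n^{1/4+o(1)}$ and $D_S\le n^{o(1)}$. Each row of $W$ has norm $O(1)$, and its restriction to $S$ has norm at most $n^{-1/4+o(1)}$. A second use of (14) therefore gives

$$\|\mathbf d\|_\infty\le n^{o(1)}\big(n^{-1/4}+n^{-2/5}D+n^{-1/4}D_S\big)\le n^{-3/20+o(1)} .$$

Hence the interval ends at a time $s_2$ with $U(s_2)=n^3$, and

$$y_i(s)=(1+o(1))\,y_i(s_1)\quad\text{uniformly in } i \text{ and } s\in[s_1,s_2].\tag{15}$$

At $s_2$ the ground has total weight $O(n)$. By (2) and Proposition 1, each element of the figure has weight at least $n^{2-o(1)}$. This proves the first inequality, with $t^*=t(s_2)$.

In (3), the ground contributes $(1+o(1))\tau(s_1)\sqrt n/\sigma+O(n^{1/10})$ to $t^*$. The figure contributes exactly $\mu^{-1}\log U(s_2)=O(\log n)$. Thus $t^*=(1+o(1))\,n/(\mu k)$. The bound on $N(t)$ follows from assertion 2 of Proposition 1, together with (13) and (15). □

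### 4.2. Binary affinities

Consider a random digraph in which all arcs between distinct vertices of $S$ are present, and every other arc between distinct vertices is present independently with probability $p\in(0,1)$. Let $A$ be its adjacency matrix and, as in [20], take $B=A^T+\alpha I$ with $1/2<\alpha<1$. This is the model of Section 2 with $\mu=1-p$ and $\sigma^2=p(1-p)$.

With high probability no ground vertex receives an arc from every vertex of $S$, so $S$ is a saturated doubly-linked clique. By [20, Theorem 1], the uniform distribution $\mathbf x^S$ on such a clique is an ESS.

**Theorem 3** *Fix $\varepsilon>0$, and let $k\le\sqrt n\log n$. In the binary model, the following hold with high probability.*

1. *If $k\ge(1+\varepsilon)\sqrt{\dfrac{pn}{2(1-p)}}$, the trajectory of (1) from the barycenter converges to $\mathbf x^S$.*
2. *If $k\ge(1+\varepsilon)\sqrt{\dfrac{pn}{1-p}}$, the basin of attraction of $\mathbf x^S$ contains a fraction $1-o(1)$ of the volume of $\Delta$.*

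*Proof.* We show that $\mathbf x(t)\to\mathbf x^S$ with high probability whenever Theorem 2 applies. Let $x_+=\max_{i\in S}x_i$. For every $j\in G$, at time $s_1$,

$$\sum_{i\in S}(1-b_{ji})y_i=(1-p)k\phi-\sigma\sqrt n\,\zeta_j\ge ck ,$$

whereas $\max_iy_i\le n^{o(1)}$. By (15) and Theorem 2, at time $t^*$ we have

$$x(G)<x_+,\qquad \sum_{i\in S}(1-b_{ji})x_i\ge9x_+\quad\text{for all }j\in G.\tag{16}$$

For $i\in S$ we always have

$$1-(1-\alpha)x_i-x(G)\le(B\mathbf x)_i\le1-(1-\alpha)x_i .$$

Consider the interval after $t^*$ on which (16) holds with $3$ in place of $9$. On it, every ground element has payoff at most $1-3x_+$, and every figure element has payoff at least $1-2x_+$. Hence, for almost every $t$ in the interval and every $i\in S$,

$$\frac d{dt}\frac{x(G)}{x_+}\le-x(G),\qquad \frac d{dt}\log\frac{x_i}{x_+}\ge(1-\alpha)(x_+-x_i)-x(G).$$

The first inequality preserves $x(G)<x_+$ and gives $\int x(G)\,dt\le1$. By the second, each ratio $x_i/x_+$ decreases by at most a factor $e$. Since $9/e>3$, the interval is infinite.

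As $x_i/x_+\le1$, the second inequality also gives $\int(x_+-x_i)\,dt<\infty$. The functions $x(G)$ and $x_+-x_i$ are nonnegative, Lipschitz and integrable, so they tend to zero. Thus $\mathbf x(t)\to\mathbf x^S$.

Taking $\pi\equiv1$ proves the first assertion. Taking $\pi$ exponential shows that the expected relative volume outside the basin tends to zero. Markov's inequality then gives the second. □

For $p=1/2$, the two sizes are $\sqrt{n/2}$ and $\sqrt n$.

### 4.3. Symmetric data

It is common to symmetrize the affinities before grouping. Theorem 3 gives a use for the opposite operation.

Given an undirected graph and a number $q\in(0,1)$, put $p=\sqrt q$ and form a digraph as follows. Replace each edge by two opposite arcs. For each non-edge, independently, insert a single arc in a uniformly random direction with probability $2p/(1+p)$, and insert nothing otherwise. The doubly-linked cliques of this digraph are exactly the cliques of the original graph.

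**Corollary 1** *Fix $q\in(0,1)$ and $\varepsilon>0$, and plant a clique $S$ of size $k$ in $G(n,q)$, where*

$$(1+\varepsilon)\sqrt{\frac{\sqrt q\;n}{2(1-\sqrt q)}}\le k\le\sqrt n\log n .$$

*With high probability, the replicator dynamics of the resulting digraph, started at the barycenter, converges to $\mathbf x^S$.*

*Proof.* A pair not contained in $S$ receives both arcs with probability $p^2$. It receives a specified single arc with probability $(1-p^2)p/(1+p)=p(1-p)$. The two arcs are therefore independent, and Theorem 3 applies. □

For $q=1/2$, the constant in front of $\sqrt n$ is $\sqrt{(1+\sqrt2)/2}=1.0986\ldots$

## 5. Sensitivity to the size of the figure

We now show that the constant of Theorem 2 is sharp for a natural family of stopping rules. Fix $0<\eta<1/\nu$. Stop (1) at the first time $t_\eta$ at which the effective size $1/\|\mathbf x\|_2^2$ of the whole population is at most $\eta n$. Let $\hat S$ consist of the $k$ elements with the largest weights at that time, and put

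$$\kappa_\eta=\sqrt{\frac{\nu}{2(1-\sqrt{\nu\eta})}} .$$

**Theorem 4** *In the model of Section 2, suppose $\kappa\to\kappa_0\in(0,\infty)$, with $\kappa_0\ne\kappa_\eta$. Then $t_\eta$ is finite with high probability, and*

$$\frac{|\hat S\cap S|}{k}\to\begin{cases}0&\text{if }\kappa_0<\kappa_\eta,\\[2pt] 1&\text{if }\kappa_0>\kappa_\eta.\end{cases}$$

*In the second case, if the run starts at the barycenter, then $\hat S=S$ with high probability.*

*Proof.* Suppose $\kappa_0<\kappa_\eta$. Theorem 1 applies with some $\theta_0>1/\kappa_\eta$. On this range $U$ is bounded and $y_i\le n^{o(1)}$, so $n\|\mathbf x_S\|_2^2\to0$. Hence $n\|\mathbf x\|_2^2\to\nu(1-\nu\theta^2/2)^{-2}$ uniformly. This function is strictly increasing and equals $1/\eta$ at $\theta=1/\kappa_\eta$. Therefore $\sigma t_\eta/\sqrt n\to1/\kappa_\eta$.

At that time the limiting law of $nx_i$ on the ground has unbounded support. Since $k=o(n)$, for every fixed $L$ all elements of $\hat S$ satisfy $nx_i\ge L$ with high probability. The average of $nx_i$ over $S$ is at most $C$, so $|\hat S\cap S|\le Ck/L$. Letting $L\to\infty$ proves the first case.

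Suppose now $\kappa_0>\kappa_\eta$, so that Theorem 2 applies. For all $t\le t^*$ it gives

$$n\|\mathbf x_G\|_2^2\le n/N(t)\le1/\eta-c .$$

At $t^*$ we have $\|\mathbf x\|_2^2\ge(1-o(1))/k$, so $t_\eta<t^*$. Consequently $n\|\mathbf x_S\|_2^2\ge c$ at $t_\eta$. Since $\sum_iu_i\ge n/2$ and $y_i\le n^{o(1)}$, this forces $U\ge n^{1/4-o(1)}$.

By Proposition 1 and (15), every $i\in S$ with $\pi_i\ge n^{-1/8}$ then has weight $u_i\ge n^{1/8-o(1)}$, which exceeds every weight in the ground. This covers all but $o(k)$ elements of $S$, and all of them when $\pi\equiv1$. □

As $\eta\to0$, the threshold $\kappa_\eta$ decreases to $\sqrt{\nu/2}$. Above this value, every sufficiently small $\eta$ gives a vanishing false negative rate. Below it, the false negative rate tends to one for every fixed $\eta$.

## 6. Conclusions

We have studied how large a figure must be for game-theoretic grouping to extract it from independent, bounded, asymmetric noise. The early evolution is exactly solvable, and it reduces the question to a comparison of two times. For figures of at most $\sqrt n\log n$ elements, the dynamics started at the barycenter separates the figure once $\mu k\ge(1+\varepsilon)\sigma\sqrt{n/2}$. In the binary model it then converges to the corresponding ESS, and a figure larger by a factor $\sqrt2$ attracts almost the whole simplex.

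The lower bound concerns runs that stop when the population concentrates. It does not exclude that a smaller figure is found much later, and we leave this question open. We have also not treated discrete-time dynamics, or noise in which $b_{ij}$ and $b_{ji}$ are dependent.
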